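# A Universal Decentralized Algorithm for Convex Polyhedral Formations: a Circle Pattern Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a single decentralized control law under which any robotic network with a 3-connected planar graph assembles into a convex polyhedron having that graph as its skeleton. The robots are anonymous single integrators. Each knows only the cyclic order of its links, the sizes of its faces, and one common length. It measures the relative position and orientation of its neighbors and exchanges a bounded number of real signals per link. Outside a null set of initial states, the robots converge exponentially to a polyhedron that has every symmetry of the graph and whose edges touch a sphere of the prescribed radius. The core of the law is a leaderless flow that computes a Koebe circle pattern on the sphere from every initial state. Its analysis also proves a minimax principle for the nonconvex spherical circle pattern functional of a polyhedral graph. Finally, the same law recovers from robot failures once the survivors restore a 3-connected planar graph. Collision avoidance is not treated.

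## I. Introduction

A formation controller is normally designed for one shape. The designer computes distances, angles or displacements and hands each robot its share [2]. This is also true of recent almost globally convergent laws that need no common orientation [3], [4]. When the team changes, the data must be computed again.

Singh, Schmerling and Pavone [1] met this difficulty in three dimensions. For a polygon, cyclic pursuit produces the symmetric shape from the number of robots on the ring. Their extension to polyhedra needs a tree of regular faces spanning all vertices, a normal for each of these faces in a shared frame, and a matrix inequality that is assumed to hold. They observe that losing one robot may force a global restart with a new design.

Our objective is to let the network itself determine the polyhedron. By Steinitz's theorem, the skeleta of convex polyhedra are exactly the 3-connected planar graphs, so this is the largest class one could hope to treat. Each such graph has a realization with all its symmetries [7], and one can be obtained from a pattern of circles on the sphere [5], [6].

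The obstacle is to compute the pattern without a leader. The convex variational principles [6] and the convergent combinatorial Ricci flows [8] work in Euclidean or hyperbolic geometry. They reach the sphere by sending a designated part of the graph to infinity. The closest earlier work, a distributed computation of virtual polyhedral coordinates for routing [9], proceeds in this way. On the sphere itself the functional is not convex, and its critical set is not compact. Bobenko, Hoffmann and Springborn [10], [11] maximize it in one direction and minimize in the others. They report that this works numerically, and we know of no proof. The convex spherical theory of [12], [13] prescribes total geodesic curvatures and in general produces cone singularities.

We make three contributions. First, we prove the minimax principle for the pattern of every polyhedral graph (Theorem III.4). Second, we construct a flow that communicates only along edges and converges exponentially to such a pattern from every initial state (Theorem III.5). Third, we obtain one formation law for all polyhedral graphs, convergent from almost every initial state (Theorem IV.1), and apply it to robot failures (Corollary V.2). The minimax principle is a discrete analogue of Onofri's inequality [14], and its proof uses a discrete form of the Kazdan–Warner obstruction [15]. The averaging and orientation filters adapt known designs [17], [18].

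Section II collects background. Section III defines the target and computes its shape. Section IV moves the robots, Section V treats failures, and Section VI concludes. The longer proofs are in the appendix.

## II. Mathematical Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell^1$ norm. A scalar added to a vector is added to every entry. Positive constants $C,\lambda$ may depend on the graph and the trajectory, and may change from line to line. Let $g(x)=\arctan e^x$. Then
$$g(x)+g(-x)=\pi/2,\qquad g(x)\le e^x,\qquad 0<g'\le 1/2 .$$

### B. Polyhedral Graphs

A graph $G$ is *polyhedral* if it is simple, planar and 3-connected. Let it have $n\ge4$ vertices. Its vertices and faces together are the *nodes*, and there are $N\ge 8$ of them. A *corner* is an incident pair $c=\{v,f\}$ of a vertex and a face. We write $i\sim j$ when $\{i,j\}$ is a corner, and $d_i\ge3$ for the number of corners at node $i$. By Euler's formula the number of corners is
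$$M=2N-4,\qquad 12\le M<6n .$$
The nodes and corners form a simple bipartite plane graph, the *radial graph*. Its faces are quadrilaterals, one for each edge of $G$. By 3-connectivity, each of its 4-cycles bounds a face. For a set $\mathcal A$ of nodes, let $e(\mathcal A)$ be the number of corners contained in $\mathcal A$.

**Lemma II.1 (Corner Count).** *If $|\mathcal A|\ge3$, then $e(\mathcal A)\le2|\mathcal A|-4$. If $5\le|\mathcal A|<N$, then $e(\mathcal A)\le 2|\mathcal A|-5$.*

*Proof.* The first bound is Euler's inequality for bipartite plane graphs. Suppose equality holds and $|\mathcal A|\ge5$. Every face of the induced graph is then bounded by a 4-cycle. One side of this cycle contains no node. The side opposite the face contains a node of $\mathcal A$, so the face itself is empty. Hence $|\mathcal A|=N$. ∎

### C. Circle Patterns

A *pattern* assigns to each node $i$ a cap $D_i$ on the unit sphere, with center $p_i$ and radius $r_i\in(0,\pi)$. The vertex caps must have disjoint interiors, and so must the face caps. For each edge $uv$ between faces $f,f'$, the caps $D_u,D_v$ must touch at the same *contact point* as $D_f,D_{f'}$, and the two pairs must cross orthogonally there.

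**Theorem II.2 (Koebe Polyhedra [5], [6]).** *Every polyhedral graph has a pattern, unique up to Möbius transformations and reflections. If all vertex caps are smaller than hemispheres, the points $p_v/\cos r_v$ are the vertices of a convex polyhedron with skeleton $G$ whose edges touch the unit sphere. Every such polyhedron arises in this way.*

Set $\rho_i=\log\tan(r_i/2)$. In the right spherical triangle with legs $r_i,r_j$, the angle opposite $r_j$ is
$$\varphi_{ij}=g(\rho_j-\rho_i)+g(\rho_j+\rho_i).$$
For any $\rho\in\mathbb R^N$, define
$$\kappa_i(\rho)=\pi-\sum_{j\sim i}\varphi_{ij}. \tag{1}$$
The radii come from a pattern if and only if $\kappa(\rho)=0$ [10], [11]. Indeed, this condition says that the arcs cut from each circle by its neighbors fill it exactly. The caps then glue along their overlaps into a sphere of curvature one without cone points. Let $\mathcal M=\{\kappa=0\}$.

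The next two lemmas are proved in the appendix. A first-order closing relation of the second kind also appears in [16].

**Lemma II.3 (Nondegeneracy).** *The set $\mathcal M$ is connected, and $\operatorname{dist}(\rho,\mathcal M)\le C\|\kappa(\rho)\|$ on every compact set.*

**Lemma II.4 (Holonomy).** *Suppose $\|\kappa(\rho)\|\le1/2$, and fix a spanning tree of the radial graph. There are unit vectors $p_i$ such that*
$$\Big|\sum_i\kappa_ip_i\Big|\le2\|\kappa\|^2,$$
*and, for each tree edge $\{i,j\}$, the spherical distance from $p_i$ to $p_j$ is the hypotenuse of the right triangle with legs $r_i,r_j$.*

### D. Averaging Filter

Let $L_G$ be the Laplacian of $G$. Given a signal $h_v(t)$ at each vertex, we use the following variant of the filter in [17]:
$$\dot y=h-y-L_G\nu,\qquad \dot\nu=L_Gy. \tag{2}$$
The mean of $y$ follows the mean of $h$ through a stable first-order lag, and the mean of $\nu$ is constant. Each eigenvalue $\gamma>0$ of $L_G$ contributes the stable polynomial $s^2+s+\gamma^2$. Hence, if $h$ converges exponentially, then so do $y$ and $\nu$, from any initial state. Each $y_v$ tends to the average of the limits of $h$.

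## III. Symmetric Polyhedral Shapes

### A. Problem Setup

The robots are the vertices of a polyhedral graph $G$. Robot $v$ has position $x_v\in\mathbb R^3$ and commands its velocity.

**Assumption 1 (Local Information).** Each robot knows the cyclic order of its links, the size $d_f$ of each of its faces, and a common length $R>0$. Linked robots know which of their corners lie in the same face. They exchange real signals and measure each other's relative position and orientation.

The robots have no identifiers, no leader and no common frame, and they are not told $n$ or $G$. We seek one time-invariant law for all $G$, with $O(d_v)$ real variables at robot $v$.

### B. Target Formation

Consider a convex polyhedron with vertices $q_v$ whose edges touch the unit sphere. Let $\ell_v=\sqrt{|q_v|^2-1}$ be the tangent length at $q_v$. Call the polyhedron *balanced* if $\sum_vq_v/\ell_v=0$. This is a weighted centering of the kind studied in [19], [20].

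**Lemma III.1 (Balanced Polyhedron).** *Every polyhedral graph has a balanced polyhedron $P_G$, unique up to orthogonal maps. Every automorphism of $G$ is induced by an isometry of $P_G$.*

*Proof.* Give $\mathbb R\times\mathbb R^3$ the form $\langle a,b\rangle=-a_0b_0+\vec a\cdot\vec b$. Represent the vertex caps of a pattern by
$$k_v=(\cos r_v,\ p_v)/\sin r_v. \tag{3}$$
Möbius transformations and reflections act on these vectors as the Lorentz transformations that preserve the direction of time. We have $\langle k_v,k_v\rangle=1$. Disjointness gives $\langle k_u,k_v\rangle\le-1$ and $\cot r_u+\cot r_v\ge0$ for $u\ne v$. The average $s$ of the $k_v$ therefore satisfies $s_0\ge0$ and
$$\langle s,k_v\rangle\le-\tfrac{n-2}{n}\le-\tfrac12,\qquad \langle s,s\rangle\le-\tfrac12. \tag{4}$$
So some Lorentz transformation makes $\vec s=0$, and it is unique up to an orthogonal map. After this transformation, (4) gives $\cot r_v>0$, so Theorem II.2 yields a polyhedron. Since $k_v=(1,q_v)/\ell_v$, the condition $\vec s=0$ is exactly balance. Relabeling by an automorphism preserves balance, so uniqueness gives the last claim. ∎

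The Platonic and Archimedean solids and the uniform prisms and antiprisms have equal tangent lengths and centered vertices. Up to scale, each is therefore the balanced polyhedron of its own graph.

### C. A Minimax Principle

We give each corner a variable $\alpha_c\in(0,\pi/2)$, which stands for the term $g(\rho_i+\rho_j)$ in (1). Let
$$W(x)=\int_0^x\big(g(y)-\tfrac\pi4\big)dy,\qquad \Lambda(a)=\int_0^a\log\tan y\,dy,$$
$$\mathcal F(\rho,\alpha)=\pi\sum_i\rho_i+\sum_{c=\{i,j\}}\Big[W(\rho_i-\rho_j)-\big(\tfrac\pi4+\alpha_c\big)(\rho_i+\rho_j)+\Lambda(\alpha_c)\Big].$$
Here $W$ is even and $\Lambda$ is bounded. One computes
$$\frac{\partial\mathcal F}{\partial\rho_i}=\pi-\sum_{j\sim i}\big[g(\rho_j-\rho_i)+\alpha_{ij}\big],\qquad \frac{\partial\mathcal F}{\partial\alpha_{ij}}=\log\tan\alpha_{ij}-\rho_i-\rho_j,$$
$$\mathcal F(\rho+\tau,\alpha)=\mathcal F(\rho,\alpha)+2\tau\Big(\pi-\sum_c\alpha_c\Big). \tag{5}$$

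The minimum over $\alpha$ is attained at $\alpha_{ij}=g(\rho_i+\rho_j)$. Its value $S(\rho)$ has gradient $\kappa$, so up to normalization it is the spherical functional of [10]. By Lemma II.3, $S$ has a constant value $S^*$ on $\mathcal M$, and
$$|S(\rho)-S^*|\le C\|\kappa(\rho)\|^2\quad\text{on compact sets}. \tag{6}$$

Möbius transformations make $\mathcal M$ unbounded, so a descent might escape to infinity. We prevent this with a weak *guard*. For $\theta>0$, let $\omega_\theta$ be the odd function with
$$\omega_\theta(x)=e^{-\theta}\min\{1,\max\{0,x-\theta\}\}\qquad(x\ge0).$$
Define
$$\mathcal F_\theta=\mathcal F+\sum_{\{i,j\}}\int_0^{\rho_i-\rho_j}\omega_\theta,\qquad \Phi_i(\rho)=\kappa_i(\rho)+\sum_{j\sim i}\omega_\theta(\rho_i-\rho_j).$$

**Lemma III.2 (Coercivity).** *Let $\alpha\in[0,\pi/2]^M$ and $\delta=|\pi-\sum\alpha_c|$. With $C$ depending only on $G$ and $\theta$,*
$$\mathcal F_\theta(\rho,\alpha)\ge e^{-\theta}\max_{i\sim j}|\rho_i-\rho_j|-6\delta\max_i|\rho_i|-C.$$

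*Proof.* The guard supplies the first term. Since $W(x)\ge\frac\pi4|x|-1$, up to a constant $\mathcal F$ is at least
$$\pi\sum_i\rho_i-\sum_{\{i,j\}}\big[\tfrac\pi2\min(\rho_i,\rho_j)+\alpha_{ij}(\rho_i+\rho_j)\big].$$
With $\mathcal A_x=\{i:\rho_i>x\}$, this equals
$$2\Big(\pi-\sum\alpha_c\Big)\rho_{\min}+\int_{\rho_{\min}}^{\rho_{\max}}\Big[\pi|\mathcal A_x|-\tfrac\pi2e(\mathcal A_x)-\sum_c\alpha_c|c\cap\mathcal A_x|\Big]dx.$$
The last sum is at most $\pi+\delta$ when $|\mathcal A_x|=1$, at most $\frac{3\pi}2+\delta$ when $|\mathcal A_x|=2$, and always at most $2\pi+2\delta$. By Lemma II.1, the integrand is at least $-2\delta$ in every case. ∎

A penalty may create false equilibria. The key step is to show that this one does not.

**Lemma III.3 (No False Equilibria).** *Let $\theta\ge M^2$ and $\varepsilon(\rho)=\max_{i\sim j}|\omega_\theta(\rho_i-\rho_j)|$. For all $\rho\in\mathbb R^N$,*
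$$\varepsilon(\rho)+\|\kappa(\rho)\|\le C\|\Phi(\rho)\|.$$

*Proof.* Since $\|\kappa\|\le\|\Phi\|+2M\varepsilon$, it suffices to bound $\varepsilon$. We may assume $\|\Phi\|<\varepsilon$. Then
$$\|\kappa\|\le3M\varepsilon\le3Me^{-\theta},\qquad \rho_{\max}-\rho_{\min}>\theta.$$
Put $Q=M^{N-4}$. Because $M\ge12$,
$$144M^3Q^3\le M^{3M/2}\le e^{\theta/2}. \tag{7}$$
Write $a_{ij}=g(\rho_i+\rho_j)$. Summing (1) gives $\sum\kappa_i=2\pi-2\sum a_c$.

*Step 1: all but four caps are tiny.* Suppose $e(\mathcal A)\le2|\mathcal A|-5$. Summing (1) over $\mathcal A$ gives
$$\sum_{i\in\mathcal A,\ j\notin\mathcal A,\ i\sim j}g(\rho_j-\rho_i)\ \ge\ \pi|\mathcal A|-\tfrac\pi2e(\mathcal A)-2\pi-\|\kappa\|\ \ge\ 1.$$
So some such pair has $\rho_i\le\rho_j+\log M$.

Start with the set $\mathcal B$ consisting of one smallest node. Apply this observation to the complement of $\mathcal B$, add $i$ to $\mathcal B$, and repeat. By Lemma II.1 we can continue until the complement is a 4-cycle or has three nodes. At that point $\mathcal B$ is connected and $e^{\rho_j}\le Qe^{\rho_{\min}}$ on $\mathcal B$. Every other node has a neighbor in $\mathcal B$, because all degrees are at least three.

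A largest node has at least three corners, so $3g(\rho_{\max}+\rho_{\min})\le\pi+\|\kappa\|/2$. Thus $e^{\rho_{\max}+\rho_{\min}}\le2$. Also, some $a_c$ is at least $1/M$. Hence
$$e^{2\rho_{\min}}\le2e^{-\theta},\qquad e^{2\rho_{\max}}\ge1/M. \tag{8}$$

*Step 2: a balance identity.* Take a spanning tree of $\mathcal B$, attach the other nodes as leaves, and apply Lemma II.4. Let $p$ be the point assigned to the smallest node. On $\mathcal B$ we have $r_j\le2e^{\rho_j}\le3Qe^{-\theta/2}$. By the triangle inequality along the tree, the distance from $p$ to each $p_i$ differs from $r_i$ by at most $6MQe^{-\theta/2}$. Taking the inner product with $p$ in Lemma II.4 and using (7),
$$\Big|\sum_i\kappa_i\cos r_i\Big|\le\big(6MQe^{-\theta/2}+2\|\kappa\|\big)\|\kappa\|\le\frac{\varepsilon}{4MQ^2}. \tag{9}$$

*Step 3: the guard violates the identity.* By the definition of $\Phi$,
$$\sum_i\kappa_i\cos r_i=\sum_i\Phi_i\cos r_i+\sum_{\{i,j\}}\omega_\theta(\rho_i-\rho_j)(\cos r_j-\cos r_i).$$
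Every term of the last sum is nonnegative. By (7) and (8), a largest node lies outside $\mathcal B$, so it has a neighbor in $\mathcal B$. The corner that maximizes $\rho_i-\rho_j$ therefore satisfies
$$e^{\rho_i}\ge e^{\rho_{\max}}/Q,\qquad e^{\rho_j}\le Qe^{\rho_{\min}}.$$
At this corner $\omega_\theta=\varepsilon$. Since $1-\cos r=2e^{2\rho}/(1+e^{2\rho})$,
$$\cos r_j-\cos r_i\ge\frac1{MQ^2}-4Q^2e^{-\theta}\ge\frac1{2MQ^2}.$$
Comparing with (9) gives $\varepsilon\le4MQ^2\|\Phi\|$. ∎

**Theorem III.4 (Minimax Principle).** *For every polyhedral graph and every $\rho\in\mathbb R^N$,*
$$\max_{\tau\in\mathbb R}S(\rho+\tau)\ge S^*.$$
*Equality holds if and only if $\rho+\tau\in\mathcal M$ for some $\tau$.*

*Proof.* Fix $\theta\ge M^2$ and impose $\sum\alpha_c=\pi$. By (5) and Lemma III.2, $\mathcal F_\theta$ attains a minimum with $\alpha$ in the closed box. The minimum is interior, since $\Lambda'$ tends to $-\infty$ at $0$ and to $+\infty$ at $\pi/2$. There the $\rho$-derivatives vanish and all $\alpha$-derivatives equal one number $2\tau$. This says $\Phi(\rho+\tau)=0$. By Lemma III.3, the guard vanishes and $\rho+\tau\in\mathcal M$, so the minimum is $S^*$.

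Letting $\theta\to\infty$ gives $\mathcal F\ge S^*$ whenever $\sum\alpha_c=\pi$. A point of equality is a constrained critical point, so it has $\rho+\tau\in\mathcal M$ for some $\tau$.

Finally, $S(\rho+\tau)$ is strictly concave in $\tau$. It is maximal when the numbers $\alpha_{ij}=g(\rho_i+\rho_j+2\tau)$ sum to $\pi$, and there it equals $\mathcal F(\rho,\alpha)$. If $\rho+\tau\in\mathcal M$, this $\tau$ is the maximizer and the value is $S^*$. ∎

### D. Shape Controller

A decentralized descent of $\mathcal F_\theta$ must enforce the global constraint $\sum\alpha_c=\pi$ and find a large enough $\theta$. Euler's formula provides both. The locally known numbers
$$\alpha^0_{vf}=\frac\pi2\Big(\frac1{d_v}+\frac1{d_f}-\frac12\Big)$$
sum to $\pi$. The robots run (2) with input $h_v=\frac1\pi\sum_{f\sim v}\alpha^0_{vf}$, so that $y_v\to1/n$. Robot $v$ then uses the function
$$g_v=g+\omega_{36/y_v^2},$$
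with $\omega_\infty=0$. The value $g_v(x)$ is bounded and globally Lipschitz in $(x,y_v)$.

Robot $v$ stores $\rho_v$. For each of its corners $c=\{v,f\}$, it stores $\alpha_c$, a private copy $\xi_c$ of $\rho_f$, and an integrator $z_c$. It computes
$$F_c=\frac\pi{d_v}-g_v(\xi_c-\rho_v)-\alpha_c,\qquad F'_c=\frac\pi{d_f}-g_v(\rho_v-\xi_c)-\alpha_c,$$
$$\mu_c=\log\tan\alpha_c-\rho_v-\xi_c.$$

Call two corners *adjacent* if they are consecutive around a node. Adjacent corners belong to one robot or to two linked robots. This defines a connected 4-regular graph, with Laplacian $L$. Corner $c$ also stores a flux $w_{cc'}$ for each adjacent $c'$. Let $K$ be block diagonal, with one block for each face $f$, equal to $10d_f^2$ times the Laplacian of the cycle of its corners. The *shape controller* consists of the filter above and
$$\begin{aligned}
\dot\rho_v&=-\frac1{d_v}\sum_{c\ni v}F_c, & \dot\xi&=-F'-K\xi-Kz, & \dot z&=K\xi,\\
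\dot\alpha&=-L\mu-m, & \dot w_{cc'}&=\tfrac12(\mu_c-\mu_{c'}),
\end{aligned} \tag{10}$$
where $m_c=\alpha_c-\alpha_c^0+\sum_{c'}(w_{cc'}-w_{c'c})$. Its outputs are a radius $\hat r_v\in(0,\pi)$ and angles $\hat\varphi_c>0$, given by
$$\log\tan\frac{\hat r_v}2=\rho_v+\frac1{2d_v}\sum_{c\ni v}\mu_c,\qquad \hat\varphi_c=g(\xi_c-\rho_v)+\alpha_c.$$

**Theorem III.5 (Shape Convergence).** *Let $G$ be polyhedral. From every initial state with $\alpha\in(0,\pi/2)^M$, the shape controller has a solution for all $t\ge0$, and all its variables converge exponentially. The outputs converge exponentially to the radii $r_v$ and angles $\varphi_{vf}$ of one pattern of $G$.*

The proof is in the appendix.

**Remark III.6 (Face Sizes).** Convergence from every initial state would be impossible without the face sizes. Start all robots of a prism in the same state, with their links numbered alike. A law that ignores $d_f$ then produces the same trajectory on every prism, although the common radius must tend to zero as the prism grows.

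## IV. Polyhedral Formation Control Law

Three further layers turn the pattern into motion. We write them in a global frame. They commute with rotations of that frame, so under Assumption 1 each robot can evaluate them in its own.

*Orientation.* Robot $v$ draws a private model of its cap, centered at $e_3$. It assigns horizontal unit vectors $n_{vu}$ to its links in cyclic order, starting from $e_1$. The angle across corner $c$ is $2\pi\hat\varphi_c/\sum_{c'\ni v}\hat\varphi_{c'}$. For a face $f$ containing the link $vu$, let $b_{vu}=\pm e_3\times n_{vu}$ point to the side of $f$. Define the orthogonal matrices
$$T_{vu}=\big[\cos\hat r_v\,e_3+\sin\hat r_v\,n_{vu},\ \ -\sin\hat r_v\,e_3+\cos\hat r_v\,n_{vu},\ \ b_{vu}\big],$$
$$O_{uv}=T_{uv}\operatorname{diag}(1,-1,1)\,T_{vu}^T.$$
Both ends use the same face, and either choice gives the same $O_{uv}$. Robot $v$ stores $Z_v\in\mathbb R^{3\times3}$ and a symmetric $3\times3$ matrix $B_v$. In the spirit of [18], it runs
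$$\dot Z_v=\sum_{u}(Z_uO_{uv}-Z_v),\qquad \dot B_v=e^{-B_v}-Z_vZ_v^T, \tag{11}$$
where $u$ ranges over its neighbors. It sets $\hat p_v=e^{B_v/2}Z_ve_3$.

*Balancing.* The robots feed $k_v=(\cos\hat r_v,\hat p_v)/\sin\hat r_v$ into a second copy of (2), with output $s_v$. Dropping the index $v$, each computes
$$\vec b=\frac{\vec s}{\sqrt{\max\{s_0^2-|\vec s|^2,\ 1/4\}}},\qquad b_0=\sqrt{1+|\vec b|^2},$$
$$k'_0=b_0k_0-\vec b\cdot\vec k,\qquad \vec k'=\vec k-\frac{k_0+k_0'}{1+b_0}\,\vec b,$$
and runs
$$\dot q=k_0'\,(\vec k'-k_0'\,q). \tag{12}$$

*Motion.* The velocity of robot $v$ is
$$\dot x_v=\sum_u\big[(x_u-x_v)-R(q_u-q_v)\big]. \tag{13}$$

The complete law is time invariant and locally Lipschitz. Its only parameters are the data of Assumption 1.

**Theorem IV.1 (Polyhedron Convergence).** *Let $G$ be any polyhedral graph, and let Assumption 1 hold. Fix arbitrary initial values of all variables except $Z$, with $\alpha\in(0,\pi/2)^M$. The solution exists for all $t\ge0$. For every $Z(0)$ outside the zero set of a nonzero polynomial, all variables converge exponentially, and the robots converge to the vertices of a congruent copy of $R\,P_G$.*

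*In particular, the limit is a convex polyhedron with skeleton $G$, its edges touch a sphere of radius $R$, and it has every symmetry of $G$.*

*Proof.* The layers form a cascade. After the shape controller, each equation is affine in its own state, except the one for $B_v$. That one cannot blow up, because $-e^{-B}$ is the gradient of the convex function $\operatorname{tr}e^{-B}$. So solutions are global.

Take the limit pattern from Theorem III.5. For each $v$, an orthogonal matrix $O_v$ carries the limit model of robot $v$ onto its cap and contact points, with $O_ve_3=p_v$. In the limit, the columns of $O_vT_{vu}$ are the contact point of $vu$, the unit tangent leaving $D_v$, and the unit tangent entering $D_f$. Hence $O_{uv}(t)\to O_u^TO_v$ exponentially.

The matrices $A_v=Z_vO_v^T$ therefore obey ordinary consensus on $G$, with a linear perturbation whose coefficients are $O(e^{-\lambda t})$. By Gronwall's inequality they are bounded. They then converge exponentially to a common matrix $A$.

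The three rows of $[Z_v]_v$ solve the same linear system independently. So each row of $A$ is the image of the corresponding initial row under one linear map $\mathbb R^{3n}\to\mathbb R^3$. This map is onto. Indeed, a row that is in consensus at the value $a$ at a late time $t_0$ has limit $a+O(e^{-\lambda t_0})|a|$, and the transition matrix from time $0$ to $t_0$ is invertible. Thus $\det A$ is a nonzero polynomial in $Z(0)$.

Assume $\det A\ne0$, and let $B^*=-\log(AA^T)$. Convexity gives $\frac d{dt}|B_v-B^*|\le Ce^{-\lambda t}$, so $B_v$ is bounded. Strong convexity on bounded sets then gives $B_v\to B^*$ exponentially. Therefore
$$\hat p_v\to(AA^T)^{-1/2}A\,p_v.$$
The matrix here is orthogonal and is the same for all robots. So the $k_v$ converge to the vectors (3) of one pattern, and each $s_v$ converges to their average $s$.

By (4), the cutoff $1/4$ is eventually inactive. In the limit, $k\mapsto k'$ is the Lorentz boost that makes $\vec s=0$. The proof of Lemma III.1 shows that $k_0'$ has a positive limit and that $\vec k'/k_0'$ tends to the corresponding vertex of $P_G$. By (12), so does $q_v$. Finally, (13) is consensus for $x_v-Rq_v(\infty)$ with an exponentially decaying input. All these limits are approached exponentially. ∎

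**Remark IV.2 (The Exceptional Set).** Some initial states must fail. Suppose all robots coincide and their internal states are invariant under rotations. A rotation-equivariant law with unique solutions preserves this invariance, so the robots never separate.

## V. Extensions

We now consider the failures discussed in [1]. The network can always be repaired near the lost robot.

**Lemma V.1 (Local Repair).** *Let $G$ be polyhedral with $n\ge5$, and let $v$ be a vertex. Then $G-v$ can be made polyhedral by adding links only between former neighbors of $v$.*

*Proof.* Realize $G$ as a convex polyhedron and take the convex hull of the vertices other than $v$. Suppose first that this hull is three-dimensional. Its skeleton contains $G-v$. At a vertex not adjacent to $v$, the tangent cone is unchanged, so no new edge appears there.

If the hull is planar, $G$ is a wheel with hub $v$. All survivors were then neighbors of $v$. Their cycle extends to a wheel on $n-1$ vertices, because wheels are Hamiltonian. ∎

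**Corollary V.2 (Recovery from Failures).** *Fix a finite schedule of failures. Suppose that after each one the survivors restore a polyhedral graph, update the data of Assumption 1, and keep their matrices $Z_v$. The shape variables may take any admissible values. Assume the repairs and these values do not depend on $Z(0)$. Then, for almost every $Z(0)$, the survivors converge exponentially to a congruent copy of $R\,P_{G'}$, where $G'$ is the final graph.*

*Proof.* Between failures, $Z$ evolves by invertible linear maps. Each failure deletes a block. So the value of $Z$ after the last failure is a surjective linear image of $Z(0)$. The preimage of the exceptional set of Theorem IV.1 is null. ∎

Choosing the new links is a discrete step outside the control law. No new geometry has to be designed or distributed.

## VI. Conclusions

We showed that, under Assumption 1, one decentralized law realizes every polyhedral graph as a fully symmetric convex formation from almost every initial state. The main step was a leaderless computation of the spherical circle pattern, based on a minimax principle.

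Several questions remain. First, we prove no bound on the convergence time in terms of $n$. Second, the guard acts only when adjacent values of $\rho$ differ by more than about $36n^2$, and we do not know whether it can be removed. Third, the robots are modeled as points and use internal states and communication. Collision avoidance and memoryless laws would need further ideas.

## Appendix

### A. Proofs for Section II

For any $\rho$, glue together one right triangle with legs $r_v,r_f$ for each incident triple of a vertex, an edge and a face. The result is a topological sphere of curvature one with cone points. The total angle is $2\pi-2\kappa_i$ at node $i$ and $2\pi$ at each contact point. The hypotenuses form the radial graph.

*Proof of Lemma II.3.* By Theorem II.2, $\mathcal M$ is a continuous image of the connected Möbius group. Fix $\rho^*\in\mathcal M$. Infinitesimal Möbius transformations produce exactly the variations $\dot\rho_i=-a\cdot p_i$ with $a\in\mathbb R^3$. The centers span $\mathbb R^3$, so $\mathcal M$ contains a three-dimensional submanifold through $\rho^*$.

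We show that $D\kappa(\rho^*)$ has no other null vectors. Let $\psi$ be one, so that $\kappa(\rho^*+s\psi)=O(s^2)$. Lay the triangles on the unit sphere one at a time, beginning with the four around one contact point. All holonomies are $I+O(s^2)$. The resulting caps thus satisfy the incidences of a pattern up to $O(s^2)$.

Project stereographically from that contact point. Its four caps become half-planes. The others become discs with radii $e^{l_i(s)}$, and
$$\sum_{j\sim i}g(l_j-l_i)=\pi+O(s^2),$$
where a half-plane contributes $\pi/2$. Differentiating at $s=0$ gives
$$\sum_j g'(l_j-l_i)(\dot l_j-\dot l_i)=0,$$
summed over the neighboring discs.

The discs form a connected subgraph of the radial graph. Otherwise, split them into two parts with no corner between them, and add the 4-cycle to each part. Lemma II.1 would give $M\le2(N+4)-10-4=M-2$.

So $\dot l$ is constant. The radii determine the planar layout, disc by disc, up to a rigid motion. To first order the layout therefore moves by a similarity, and $\psi$ is a Möbius variation.

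Thus $D\kappa$ is injective transversally to the submanifold, which gives the bound near $\rho^*$. On the rest of a compact set, $\|\kappa\|$ is bounded below. ∎

*Proof of Lemma II.4.* Push the tree slightly off the nodes, and join it to each node by a short spur. Develop this tree onto the unit sphere, and let $p_i$ be the image of node $i$. The distances along tree edges are as claimed.

Consider the loops that follow the tree, circle one node counterclockwise, and return. In a suitable order their product is trivial in the punctured sphere. Their holonomies are rotations $\exp X_i$ about $p_i$ through $2\kappa_i$, with a common sign convention. Let $x=2\|\kappa\|\le1$. Expanding $\prod\exp X_i=I$ shows that $\sum X_i$ has operator norm at most $e^x-1-x\le x^2$. That norm equals $2|\sum\kappa_ip_i|$. ∎

### B. Proof of Theorem III.5

*Step 1: global existence.* From (10), $\dot m=-m$ and $\sum m_c=\sum\alpha_c-\pi$. The mean of $\alpha$ therefore stays between its initial value and $\pi/M$, and
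$$\sum\alpha_c-\pi=O(e^{-t}). \tag{14}$$
Let $\rho_f$ be the mean of the copies $\xi_c$ on the face $f$. Since $F$ and $F'$ are bounded, $|\rho|\le C(1+t)$. Also $\xi$, $z$ and their derivatives are bounded on bounded time intervals.

Put $\beta_c=\log\tan\alpha_c$. Then $\dot\alpha=-L\beta-\chi(t)$, where $\chi$ is Lipschitz on bounded intervals. The bound on the mean of $\alpha$ gives $\min\beta_c\le C$ and $\max\beta_c\ge-C$. Hence $|\beta|\le C(1+\sqrt{\beta^TL\beta})$. The function $H=\frac12\beta^TL\beta+\chi\cdot\beta$ thus satisfies $|\beta|^2\le C(C+H)$, and
$$\dot H=-\dot\alpha\cdot\dot\beta+\dot\chi\cdot\beta\le C|\beta|.$$
So $\beta$ is bounded on bounded intervals, and the solution is global.

*Step 2: dissipation.* Let $\theta=36n^2\ge M^2$. Replacing $g_v$ by $g+\omega_\theta$ changes $F,F'$ by $O(e^{-\lambda t})$. From now on $F,F'$ denote these limiting expressions. Evaluate $\mathcal F_\theta$ at $(\rho,\alpha)$, and put
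$$\mu^\circ=\nabla_\alpha\mathcal F_\theta,\qquad X^2=\sum_i\frac1{d_i}\Big(\frac{\partial\mathcal F_\theta}{\partial\rho_i}\Big)^2+\mu^{\circ T}L\mu^\circ.$$
A tilde denotes the deviation from the mean on each face. Define
$$\eta=K\xi,\qquad \zeta=\tilde F'+Kz,\qquad Y^2=|\eta|^2+|\zeta|^2,\qquad V=Y^2+\eta\cdot\zeta.$$
Then $Y^2/2\le V\le3Y^2/2$. The nonzero eigenvalues of $K$ are at least $40d_f^2\sin^2(\pi/d_f)\ge160$. Hence $|\tilde\xi|\le Y/160$.

For the moment, omit $m$ and the $O(e^{-\lambda t})$ terms. The function $g+\omega_\theta$ is 1-Lipschitz. So $\dot\rho_i$ differs from $-d_i^{-1}\partial\mathcal F_\theta/\partial\rho_i$ by at most the mean of $|\tilde\xi_c|$ over the corners at $i$. Also $\mu=\mu^\circ-\tilde\xi$ and $L\preceq8I$. By Cauchy–Schwarz,
$$\dot{\mathcal F}_\theta\le-X^2+XY.$$
Next, $\dot\xi_c=\dot\rho_f-\eta_c-\zeta_c$. Almost everywhere, $|\dot F'_c|\le|\dot\rho_v|+|\dot\xi_c|+|\dot\alpha_c|$, which gives $|\dot F'|\le4X+2Y$. Since
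$$\dot\eta=-K(\eta+\zeta),\qquad \dot\zeta=K\eta+\dot{\tilde F}',$$
we obtain
$$\dot V=-\eta^TK\eta-\eta^TK\zeta-\zeta^TK\zeta+(2\zeta+\eta)\cdot\dot{\tilde F}'\le-80Y^2+3Y(4X+2Y).$$
The two bounds sum to $-X^2+13XY-74Y^2\le-\frac14X^2-17Y^2$.

Now restore the omitted terms. As in Step 1,
$$|\mu^\circ|\le C(1+|\rho|+X). \tag{15}$$
They therefore contribute at most $Ce^{-\lambda t}(1+t+X+Y)$. With $U=\mathcal F_\theta-S^*+V$ and $D=X^2+Y^2$, and after decreasing $\lambda$ to a value below one,
$$\dot U\le-\tfrac18D+C_1e^{-\lambda t}. \tag{16}$$

*Step 3: boundedness.* By (16), $U$ is bounded above. Lemma III.2 and (14) then bound the differences of $\rho$. Moreover,
$$\frac d{dt}\sum_id_i\rho_i=-\sum_c(F_c+F'_c)=2\Big(\sum\alpha_c-\pi\Big)$$
is integrable. So $\rho$ and $U$ are bounded. By (16), $\int_0^\infty D\,dt<\infty$ and $U$ converges.

*Step 4: a gradient inequality.* We claim that
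$$|U|\le C(D+e^{-t}). \tag{17}$$
Since $U$ is bounded, we may assume $D\le1$. Let $2\tau$ be the mean of $\mu^\circ$, and put $\bar\rho=\rho+\tau$. By (15), $\bar\rho$ is bounded. We have $\log\tan\alpha_{ij}=\bar\rho_i+\bar\rho_j+O(X)$. Hence $\|\Phi(\bar\rho)\|\le CX$, and (5) and (14) give
$$\mathcal F(\rho,\alpha)=S(\bar\rho)+O(X^2+e^{-t}).$$
Lemma III.3 gives $\varepsilon(\bar\rho)+\|\kappa(\bar\rho)\|\le CX$. By (6), $|S(\bar\rho)-S^*|\le CX^2$. On bounded sets $\int_0^x\omega_\theta\le C\omega_\theta(x)^2$, so the guard also contributes $O(X^2)$. Together with $V\le3Y^2/2$, this proves (17).

*Step 5: convergence.* There are times $t_k\to\infty$ with $D(t_k)\to0$, so (17) gives $U\to0$. Let $U_1=U+(2C_1/\lambda)e^{-\lambda t}$. By (16), $U_1$ decreases to zero. By (16) and (17),
$$\dot U_1\le-\tfrac18D-C_1e^{-\lambda t}\le-U_1/C.$$
Thus $U_1$ and $\int_t^\infty D$ decay exponentially. Every right-hand side in (10) is $O(\sqrt D+e^{-\lambda t})$. Applying Cauchy–Schwarz on unit time intervals shows that all variables converge exponentially.

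By (15), $\beta(t_k)$ is bounded, so the limit of $\alpha$ is interior. At the limit $D=0$. Hence the copies agree on each face, $\mu$ equals a constant $2\tau$, and $\Phi(\rho+\tau)=0$. Lemma III.3 gives $\rho+\tau\in\mathcal M$. The outputs are smooth functions of the state, and at the limit they equal the radii and angles of this pattern. ∎
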